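\documentclass{article}
\usepackage[top=2.5cm,bottom=2.5cm,right=2cm,left=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{exmp}{Example}[section]

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbb{A}}

\title{Parameter sensitivities of every order for stochastic reaction networks:\\ an integral formula and Gevrey bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expected output of a stochastic reaction network depends on the parameters of its propensities. Badolle, Gupta and Khammash gave an integral formula for its second derivatives at a finite time. We extend the formula to every order and bound the growth of the derivatives with the order. We assume that reactions which increase a weighted molecule count have at most linear propensities, and that the output, the propensities and their parameter derivatives grow polynomially in the state. For mass-action kinetics, the $n$-th derivative in the rate constant of a reaction of order $q\ge1$ is at most $C^{n+1}(n!)^{(q+1)/2}$ if that constant is positive, and at most $C^{n+1}(n!)^{q}$ if it is zero. Mixed derivatives obey the corresponding product bound. Under additional drift and reachability conditions, these bounds hold uniformly in time and at steady state. Explicit networks show that the exponent $q$ in the product bound is optimal for every $q\ge2$, and that $(q+1)/2$ is optimal for $q=2,3$. In particular, the mean copy number in a stable bimolecular network with positive rate constants can have a divergent Taylor series.
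\end{abstract}

Stochastic reaction networks (SRNs) describe interacting populations of molecules by continuous-time Markov chains on a lattice~\cite{AK}. Their predictions are expectations that depend on kinetic parameters, and the derivatives of these expectations are known as parameter sensitivities. Many numerical methods need more than the first two. The bias of a finite-difference stencil is governed by a derivative of higher order than the one being estimated. The convergence of a Taylor expansion or of a polynomial surrogate depends on how the derivatives grow with their order.

Gupta and Khammash~\cite{GK13} established the existence of first-order sensitivities for SRNs with unbounded propensities, and Gupta, Rathinam and Khammash~\cite{GRK} expressed them as integrals along a trajectory. Badolle, Gupta and Khammash~\cite[Theorem 2.1]{BGK} obtained existence and an integral formula at second order, following an earlier preprint~\cite{GK14}. They name two problems for further work: sensitivities of arbitrary order, and second-order sensitivities at steady state.

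We treat both, the second under a stability assumption, in Theorem~\ref{thm:formula}. The formula at order $n$ is the one that formal differentiation suggests. Our main results, Theorems~\ref{thm:gevrey} and~\ref{thm:sharp}, concern its size. Recall that a function is of \emph{Gevrey class} $\gamma$ if its derivatives of order $n$ are bounded by $C^{n+1}(n!)^\gamma$; class $1$ means analytic. For bimolecular mass-action networks satisfying the linear growth condition of~\cite{BGK}, we show that the best general exponent is $3/2$ when the rate constants are positive, and $2$ when they may vanish. It follows that polynomials of degree $m$ in the rate constants approximate the expected output with error $O(e^{-cm^{2/3}})$, and that the power $2/3$ cannot be raised in general.

\section{Preliminaries}

\subsection{Stochastic reaction networks}

Consider $N$ species and $M$ reactions, with stoichiometric vectors $\zeta_k\in\mathbb Z^N$ and propensities $\lambda_k(x,\theta)\ge0$. The state $x$ lies in a set $E\subset\N^N$. The parameter $\theta$ lies in a compact box $\Theta\subset\R^d$ with non-empty interior, and derivatives on its boundary are one-sided. The chain $(X_\theta(t))$ has generator
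\[
\A_\theta g(x)=\sum_{k=1}^M\lambda_k(x,\theta)\Delta_{\zeta_k}g(x),\qquad \Delta_\zeta g(x)=g(x+\zeta)-g(x).
\]
For an output $f:E\to\R$ and a multi-index $\alpha\in\N^d$, put
\[
\Psi_\theta(x,f,t)=\E_x[f(X_\theta(t))],\qquad S^\alpha_\theta(x,f,t)=\partial^\alpha\Psi_\theta(x,f,t),
\]
where $\partial^\alpha$ acts on $\theta$. Thus $S^0_\theta=\Psi_\theta$. When there is a unique stationary distribution $\pi_\theta$, we allow $t=\infty$ by setting $\Psi_\theta(x,f,\infty)=\pi_\theta(f)$.

Fix a vector $v$ of positive integers and write
\[
W(x)=1+\langle v,x\rangle,\qquad w_k=\langle v,\zeta_k\rangle,\qquad w=\max(1,|w_1|,\dots,|w_M|).
\]
A function $g$ has \emph{polynomial growth} if $|g|\le CW^p$ for some $C$ and $p$. By \emph{mass-action kinetics} we mean that $\Theta\subset[0,\infty)^M$ and
\[
\lambda_k(x,\theta)=\theta_k m_k(x),\qquad m_k(x)=\prod_{i=1}^N(x_i)_{\nu_{ik}},
\]
where $(y)_j=y(y-1)\cdots(y-j+1)$ and $\nu_{ik}$ is the number of molecules of species $i$ among the reactants. The \emph{order} of reaction $k$ is $q_k=\sum_i\nu_{ik}$.

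\subsection{Earlier work on higher-order sensitivities}

\textbf{Reaction networks.} Coupled finite differences are available at second order~\cite{WA} and, through the recent multi-path coupling of Anderson and Ma~\cite{AM}, at higher orders. Their bias estimates take the smoothness of $\Psi_\theta$ as a hypothesis. The first-order likelihood ratio method is justified in~\cite{WR} under exponential integrability conditions. At steady state, D\"urrenberger, Gupta and Khammash~\cite{DGK} give a first-order formula in terms of a Poisson equation. None of these results addresses the growth of the derivatives with their order.

\medskip
\textbf{General Markov chains.} Rhee and Glynn~\cite{RG} give Lyapunov conditions for derivatives of a fixed order, in discrete time and for absolutely continuous perturbations. Convergent expansions of stationary distributions are obtained in~\cite{HH,AAN,HHL} under boundedness conditions in a weighted norm. A bimolecular reaction is an unbounded perturbation, and Theorem~\ref{thm:sharp} shows that convergence can then fail. We know of no earlier result that identifies the regularity which replaces analyticity for SRNs.

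\section{An integral formula and growth bounds for sensitivities of every order}

\begin{assumption}\label{as:growth}
There is $C_\lambda>0$ such that, for all $x\in E$ and $\theta\in\Theta$:
\begin{enumerate}
\item[(A)] $\lambda_k(x,\theta)>0$ implies $x+\zeta_k\in E$;
\item[(B)] $\sum_{k:\,w_k>0}\lambda_k(x,\theta)\le C_\lambda W(x)$.
\end{enumerate}
\end{assumption}

If $x+\zeta_k\notin E$, then $\lambda_k(x,\cdot)$ vanishes identically. Such terms are omitted from all sums.

\begin{assumption}[for a multi-index $\alpha$]\label{as:reg}
Each $\lambda_k(x,\cdot)$ belongs to $C^{|\alpha|}(\Theta)$, and $\sup_{\theta\in\Theta}|\partial^\beta\lambda_k(\cdot,\theta)|$ has polynomial growth whenever $0\ne\beta\le\alpha$.
\end{assumption}

The next assumption is used only for statements about long times. Its first part is the linear drift condition of~\cite{GBK}.

\begin{assumption}\label{as:stable}
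There are $b_*,c_*>0$ and $o\in E$ such that, for all $x\in E$ and $\theta\in\Theta$:
\begin{enumerate}
\item[(A)] $\sum_k\lambda_k(x,\theta)w_k\le b_*-c_*W(x)$;
\item[(B)] $o$ can be reached from $x$ through reactions with positive propensity.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:formula}
Let $\alpha\ne0$, let Assumptions~\ref{as:growth} and~\ref{as:reg} hold, and let $f$ have polynomial growth.
\begin{enumerate}
\item[(i)] For $x\in E$ and $T<\infty$, the sensitivities $S^\beta_\theta(x,f,T)$ with $\beta\le\alpha$ exist and are continuous on $\Theta$, and
\begin{equation}\label{eq:formula}
S^\alpha_\theta(x,f,T)=\sum_{0\ne\beta\le\alpha}\binom\alpha\beta\sum_{k=1}^M\E_x\int_0^T\partial^\beta\lambda_k(X_\theta(s),\theta)\,\Delta_{\zeta_k}S_\theta^{\alpha-\beta}(X_\theta(s),f,T-s)\,ds .
\end{equation}
\item[(ii)] If Assumption~\ref{as:stable} also holds, there is a unique stationary distribution $\pi_\theta$, the derivative $\partial^\alpha\pi_\theta(f)$ exists and is continuous, and
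\begin{equation}\label{eq:steady}
\partial^\alpha\pi_\theta(f)=\sum_{0\ne\beta\le\alpha}\binom\alpha\beta\sum_{k=1}^M\sum_{y\in E}\pi_\theta(y)\,\partial^\beta\lambda_k(y,\theta)\int_0^\infty\Delta_{\zeta_k}S^{\alpha-\beta}_\theta(y,f,s)\,ds .
\end{equation}
Moreover, $|S^\alpha_\theta(x,f,T)-\partial^\alpha\pi_\theta(f)|\le CW(x)^pe^{-\kappa T}$, with $C,p,\kappa>0$ independent of $x$, $\theta$ and $T$.
\end{enumerate}
\end{theorem}

For $|\alpha|=2$, eq.~\eqref{eq:formula} is the formula of~\cite{BGK}. It is obtained here from two derivatives of the propensities instead of three, and for any weight vector $v$. We impose Assumption~\ref{as:growth} and the bounds on first and second derivatives throughout a box, which may be arbitrarily small, whereas~\cite{BGK} states the linear growth condition at the nominal parameter only. Some uniformity is needed for $\Psi_\theta$ to be defined nearby: the birth process with rate $1+\theta^2x^2$ satisfies the linear bound at $\theta=0$ and explodes for every other $\theta$.

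To bound the derivatives, we compare a change of $\lambda_k$ with $\sqrt{W(W+\lambda_k)}$. A reaction that is already fast is thus allowed a larger perturbation.

\begin{assumption}[at a point $\theta\in\Theta$]\label{as:gevrey}
Each $\lambda_k(x,\cdot)$ belongs to $C^\infty(\Theta)$, and $\sup_{\xi\in\Theta}|\partial^\beta\lambda_k(\cdot,\xi)|$ has polynomial growth for every $\beta\in\N^d$, including $\beta=0$. There are $\gamma\in[1,\infty)^d$ and $C_0>0$ such that, for all $k$, all $x\in E$ and all $\beta\ne0$,
\begin{equation}\label{eq:G}
|\partial^\beta\lambda_k(x,\theta)|\le C_0^{|\beta|}\,\beta!\;W(x)^{\sum_i(\gamma_i-1)\beta_i}\sqrt{W(x)\big(W(x)+\lambda_k(x,\theta)\big)} .
\end{equation}
\end{assumption}

\begin{theorem}\label{thm:gevrey}
Let Assumption~\ref{as:growth} hold, let Assumption~\ref{as:gevrey} hold at $\theta$, and let $f$ have polynomial growth. For $x\in E$ and $T<\infty$ there is a constant $C$ such that
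\begin{equation}\label{eq:gevrey}
|S^\alpha_\theta(x,f,t)|\le C^{|\alpha|+1}\prod_{i=1}^d(\alpha_i!)^{\gamma_i}\qquad\text{for all }\alpha\in\N^d\text{ and }t\in[0,T].
\end{equation}
If Assumption~\ref{as:stable} also holds, one constant $C$ works for all $t\in[0,\infty]$. In both cases $C$ depends on $\theta$ only through $\gamma$ and $C_0$.
\end{theorem}

\begin{corollary}\label{cor:mass}
For a mass-action network satisfying Assumption~\ref{as:growth}, Theorem~\ref{thm:gevrey} applies at every $\theta\in\Theta$ with
\[
\gamma_k=\begin{cases}1&\text{if }q_k\le1,\\ (q_k+1)/2&\text{if }q_k\ge2\text{ and }\theta_k>0,\\ q_k&\text{if }q_k\ge2\text{ and }\theta_k=0.\end{cases}
\]
\end{corollary}

Indeed, the only non-zero derivative of $\lambda_k$ is $m_k\le W^{q_k}$. This gives eq.~\eqref{eq:G} with $\gamma_k=\max(1,q_k)$, uniformly on $\Theta$. If $\theta_k>0$, we also have $m_k\le\theta_k^{-1/2}W^{(q_k-1)/2}\sqrt{W\lambda_k}$, which gives the middle case. In particular, $\Psi_\theta$ is analytic in the rate constants of the reactions of order at most one, whatever the orders of the other reactions.

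The exponents above one are attained in the following cases.

\begin{theorem}\label{thm:sharp}
In each case below there is a mass-action network with reactions of order at most $q$, satisfying Assumptions~\ref{as:growth} and~\ref{as:stable}, and a point $\theta\in\Theta$, such that the stated bound holds for $f(x)=x_1$ and every $T\in(0,\infty]$, with a constant $c=c(q,T)>0$.
\begin{enumerate}
\item[(i)] For every integer $q\ge2$: one reaction $k$ of order $q$ has $\theta_k=0$, and
\[
|S^{ne_k}_\theta(0,f,T)|\ge c^n(n!)^q\qquad\text{for all }n\ge1 .
\]
\item[(ii)] For $q\in\{2,3\}$: the point $\theta$ is interior to $\Theta$, so all rate constants are positive, and
\[
\max_{|\alpha|=n}|S^\alpha_\theta(0,f,T)|\ge c^n(n!)^{(q+1)/2}\qquad\text{for all odd }n\ge3 .
\]
\end{enumerate}
\end{theorem}

Although Taylor series may diverge, other polynomial approximations converge quickly. The smaller of the two exponents governs their rate, even on boxes that contain vanishing rate constants.

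\begin{corollary}\label{cor:approx}
Consider a mass-action network satisfying Assumption~\ref{as:growth}, with reactions of order at most $q$, where $q\ge1$. Let $f$ have polynomial growth, $x\in E$ and $T<\infty$. There are $C,c>0$ and polynomials $p_m$, of degree at most $m$ in each rate constant, such that
\[
\sup_{\theta\in\Theta}|\Psi_\theta(x,f,T)-p_m(\theta)|\le C\exp\big(-c\,m^{2/(q+1)}\big).
\]
Under Assumption~\ref{as:stable}, this holds for all $T\in[0,\infty]$ with $C$ and $c$ independent of $T$. For the networks of Theorem~\ref{thm:sharp}(ii) and $T>0$, the power $2/(q+1)$ cannot be raised.
\end{corollary}

The three theorems and Corollary~\ref{cor:approx} are proved in the Appendix.

\section{An unbiased estimator of every order}

As at orders one and two~\cite{GRK,BGK}, the integral formula can be sampled with auxiliary paths. The recursion below is also related to weak-derivative estimators~\cite{Pflug}. Let $Z^0(x,t)=f(X_\theta(t))$, for a path started at $x$. For $\alpha\ne0$, let $J_\alpha$ be the set of pairs $(\beta,k)$ with $0\ne\beta\le\alpha$ and $1\le k\le M$, and generate $Z^\alpha(x,t)$ as follows.
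\begin{enumerate}
\item Independently draw $\sigma$ uniformly from $[0,t]$ and $(\beta,k)$ uniformly from $J_\alpha$. Simulate $Y=X_\theta(\sigma)$ from $x$.
\item Put $\omega=t\,|J_\alpha|\binom\alpha\beta\partial^\beta\lambda_k(Y,\theta)$. If $\omega=0$, return $0$.
\item Otherwise return $\omega\,[Z^{\alpha-\beta}(Y+\zeta_k,t-\sigma)-Z^{\alpha-\beta}(Y,t-\sigma)]$. The two calls may be coupled in any way that preserves their individual laws given $(\sigma,\beta,k,Y)$.
\end{enumerate}
One sample uses fewer than $2^{|\alpha|+1}$ path segments.

\begin{proposition}
Under the hypotheses of Theorem~\ref{thm:formula}(i), $Z^\alpha(x,t)$ has finite moments of all orders, and its mean is $S^\alpha_\theta(x,f,t)$.
\end{proposition}

\begin{proof}
We show by induction on $|\alpha|$ that $\sup_{t\le T}\E|Z^\alpha(x,t)|^m$ has polynomial growth in $x$, for every $m\ge1$. For $\alpha=0$ this is Lemma~\ref{lem:moments}. For $\alpha\ne0$, Minkowski's inequality and the induction hypothesis bound the conditional $m$-th moment given $(\sigma,\beta,k,Y)$ by $CW(Y)^p$, and the same lemma applies. With the same conditioning, a second induction shows that the mean is the right-hand side of eq.~\eqref{eq:formula}.
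\end{proof}

We make no claim about the efficiency of this estimator relative to the algorithm of~\cite{BGK}.

\section{Examples}

The first two examples are the networks of Theorem~\ref{thm:sharp}. Throughout this section $v=(1,\dots,1)$.

\begin{exmp}[Switching on competition]\label{ex:comp}
For an integer $q\ge2$, consider
\[
\emptyset\xrightarrow{1}\mathbf S_1,\qquad \mathbf S_1\xrightarrow{1}2\mathbf S_1,\qquad \mathbf S_1\xrightarrow{2}\emptyset,\qquad q\,\mathbf S_1\xrightarrow{h}(q-1)\,\mathbf S_1 .
\]
The drift of $W$ is at most $1-x$, and $0$ is reachable from every state. Assumptions~\ref{as:growth} and~\ref{as:stable} therefore hold when $h\in[0,1]$ and the other three constants range over small intervals around the displayed values. We prove Theorem~\ref{thm:sharp}(i) for the derivatives in $h$ at $h=0$.
\end{exmp}

\begin{exmp}[Autocatalytic interconversion]\label{ex:conv}
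For $i=1,2$, consider $\emptyset\xrightarrow{1}\mathbf S_i$, $\mathbf S_i\xrightarrow{1}2\mathbf S_i$ and $\mathbf S_i\xrightarrow{2}\emptyset$. Let $s=x_1+x_2$ and $\chi(s)=(s+1)^{q-2}$, with $q\in\{2,3\}$. Add the transitions
\begin{align*}
x&\to x+(1,-1)\quad\text{at rate }(1+h)\,\chi(s)\,x_2(1+x_1),\\
x&\to x+(-1,1)\quad\text{at rate }(1-h)\,\chi(s)\,x_1(1+x_2).
\end{align*}
For $q=2$ these are the reactions $\mathbf S_2\to\mathbf S_1$ and $\mathbf S_1+\mathbf S_2\to2\mathbf S_1$ with constant $1+h$, and their mirror images with constant $1-h$. For $q=3$, expand the rates in falling factorials. The coefficients are non-negative, and every term contains the species being converted, so we obtain mass-action reactions of order at most three.

In both cases $h$ parametrises a line $\theta+h\xi$ through a vector $\theta$ of positive rate constants. The drift of $W$ on this line is $2-s$, and Assumptions~\ref{as:growth} and~\ref{as:stable} hold on a small box around $\theta$. We prove that, for $f(x)=x_1$, $T\in(0,\infty]$ and odd $n\ge3$,
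\begin{equation}\label{eq:direction}
\Big|\frac{d^n}{dh^n}\Psi_{\theta+h\xi}(0,f,T)\Big|_{h=0}\ge c^n(n!)^{(q+1)/2}.
\end{equation}
The left-hand side is at most $\|\xi\|_1^n\max_{|\alpha|=n}|S^\alpha_\theta(0,f,T)|$, so this gives Theorem~\ref{thm:sharp}(ii).
\end{exmp}

\begin{exmp}[Networks studied in~\cite{BGK}]
The antithetic integral controller has a single bimolecular reaction, which lowers $W$. At a finite time, an output of polynomial growth thus has an expectation that is analytic in the other six rate constants. The exponent $3/2$ applies to the annihilation constant when it is positive.

The toggle switch, on a box of positive parameters, has bounded production and linear degradation, so Assumptions~\ref{as:growth} and~\ref{as:stable} hold. Its production rates have the form $\theta_1/(\theta_2+y^{\theta_3})+\theta_4$, where $y$ is a copy number. They remain holomorphic and bounded under complex increments of size at most $1/(1+\log W)$ in $\theta_3$ and $\theta_2/2$ in the other parameters, because the real part of $y^{\theta_3}$ stays non-negative. By Cauchy's inequality, eq.~\eqref{eq:G} holds with any $\gamma_i>1$ for the two Hill exponents and $\gamma_i=1$ for the other parameters. Hence so does eq.~\eqref{eq:gevrey}, uniformly for $t\in[0,\infty]$.
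\end{exmp}

\section{Summary and Outlook}

Under linear growth of the reactions that increase $W$ and polynomial bounds on the data, the formula of~\cite{BGK} holds at every order, and it has a steady-state version for networks satisfying Assumption~\ref{as:stable}. For mass-action networks of order two and three in this class, Theorems~\ref{thm:gevrey} and~\ref{thm:sharp} identify the optimal Gevrey exponents, both for positive and for vanishing rate constants.

Two questions remain open here. For positive rate constants and $q\ge4$, we prove the upper bound with exponent $(q+1)/2$ but no matching lower bound. Also, Assumption~\ref{as:stable} excludes networks without a linear Lyapunov function, such as the antithetic controller. For these, our results cover finite times only.

\appendix
\section{Appendix}

For a weight $V\ge1$, write
\[
\|g\|_V=\sup|g|/V,\qquad [g]_V=\inf_{z\in\mathbb C}\|g-z\|_V .
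\]
For an integer $R$, let $E_R=\{x\in E:W(x)\le R\}$, which is finite. Let $\A^R$ be the generator on $E_R$ obtained from $\A_\theta$ by suppressing the jumps that leave $E_R$. Only jumps with $w_k>0$ are suppressed. Put $P^R_t=e^{t\A^R}$ and $B^R_\beta=\partial^\beta\A^R$. The value $R=\infty$ refers to the original chain, for which we also write $P_t$ and $B_\beta$. Constants may change from line to line, and they never depend on $R$.

\subsection{Proof of Theorem~\ref{thm:formula}}

The two lemmas of this subsection are standard in substance; see~\cite{GY,GBK} for related moment and truncation estimates. We include them for their uniformity in $\theta$ and $R$.

\begin{lemma}\label{lem:moments}
Under Assumption~\ref{as:growth} the chain does not explode. For each integer $p\ge1$ there is $c_p$ such that, for all $\theta$ and $R$,
\[
P^R_tW^p\le e^{c_pt}W^p,\qquad \mathbb P_x(\tau_R\le t)\le e^{c_pt}W(x)^p/R^p,
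\]
where $\tau_R$ is the exit time of $X_\theta$ from $E_R$.
\end{lemma}

\begin{proof}
Discarding the reactions with $w_k\le0$ gives $\A^RW^p\le C_\lambda W\,pw(W+w)^{p-1}\le c_pW^p$. Hence $e^{-c_pt}W^p$ is a supermartingale along each finite chain, and along $X_\theta$ stopped at $\tau_R$. This gives both bounds for finite $R$, and non-explosion. Fatou's lemma gives the case $R=\infty$.
\end{proof}

Let $\Lambda^\pm=\sum_k\lambda_k\max(\pm w_k,0)$. Under Assumptions~\ref{as:growth} and~\ref{as:stable}, the choice $\varepsilon=c_*/(2c_*+4wC_\lambda)$ gives
\begin{equation}\label{eq:robust}
(1+\varepsilon)\Lambda^+-(1-\varepsilon)\Lambda^-=(1-\varepsilon)(\Lambda^+-\Lambda^-)+2\varepsilon\Lambda^+\le b_*-c_*W/2 .
\end{equation}

\begin{lemma}\label{lem:harris}
Let Assumptions~\ref{as:growth} and~\ref{as:stable} hold, with propensities continuous in $\theta$. Let $V\ge1$ have finite sublevel sets, and suppose that $\A^RV\le b'-c'V$ for all $\theta$ and $R$, with $b',c'>0$. Then there are $R_0,C,\kappa>0$ such that, for all $\theta\in\Theta$ and $R_0\le R\le\infty$,
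\[
[P^R_tg]_V\le Ce^{-\kappa t}[g]_V .
\]
There is a unique stationary distribution, and $\pi_\theta(V)\le C$. The hypothesis holds for $V=W^p$, for every integer $p\ge1$.
\end{lemma}

\begin{proof}
We use Harris' theorem in the form proved in~\cite{HM}. Suppose that a Markov kernel $Q$ satisfies $QV\le\varrho V+K$ with $\varrho<1$. Suppose also that $Q(x,\{o\})\ge\eta>0$ on $\{V\le L\}$, for some $L>2K/(1-\varrho)$. Then $Q$ has a unique invariant probability, under which $V$ has mean at most $K/(1-\varrho)$. Moreover $[Q^jg]_V\le Ce^{-\kappa j}[g]_V$, where $C$ and $\kappa>0$ depend only on $\varrho,K,L,\eta$.

Take $Q=P^R_1$. The first condition holds with $\varrho=e^{-c'}$ and $K=b'/c'$. For the second, choose for each $\theta$ and each $x$ in the finite set $\{V\le L\}$ a path from $x$ to $o$ with positive propensities. These propensities stay bounded below near $\theta$, so by compactness finitely many paths serve all of $\Theta$. Let $E_{R_0}$ contain them. The total jump rate along these paths is bounded. The probability of following the appropriate path and then staying at $o$ until time $1$ is therefore at least some $\eta>0$, uniformly in $\theta$ and $R\ge R_0$. Non-integer times are covered by $P^R_tV\le(1+b'/c')V$.

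Finally, outside a finite set of states we have $(W+w_k)^p-W^p\le pW^{p-1}(w_k+\varepsilon|w_k|)$ for all $k$. There, eq.~\eqref{eq:robust} gives $\A^RW^p\le pW^{p-1}(b_*-c_*W/2)$. On the finite set we use $\A^RW^p\le c_pW^p$. Together these give the hypothesis for $W^p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
\textbf{Step 1: finite state spaces.} For $R\le\infty$, define $u^R_0(t)=P^R_tf$ and, for $0\ne\beta\le\alpha$,
\begin{equation}\label{eq:rec}
u^R_\beta(t)=\sum_{0\ne\beta'\le\beta}\binom{\beta}{\beta'}\int_0^tP^R_sB^R_{\beta'}u^R_{\beta-\beta'}(t-s)\,ds .
\end{equation}
Write $u_\beta=u_\beta^\infty$. For finite $R$, the function $u_0^R$ solves the linear system $\partial_tu^R_0=\A^Ru^R_0$, whose coefficients are $C^{|\alpha|}$ in $\theta$. The Leibniz rule and variation of constants show that $\partial^\beta u^R_0=u^R_\beta$.

\textbf{Step 2: removing the truncation.} Let $|g|\le W^p$ and $t\le T$. The original and truncated chains can be coupled so that they agree before $\tau_R$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:moments} then give
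\[
|P_tg-P^R_tg|\le CW^{p+1}/R\quad\text{on }E_R .
\]
By Assumption~\ref{as:reg}, there is $p_0$ such that $|B^R_\beta g|\le CW^{p+p_0}$ for $0\ne\beta\le\alpha$ and all $R\le\infty$. The functions $B_\beta g$ and $B^R_\beta g$ differ only where $W+w>R$, and there $1\le(1+w)W/R$. Hence
\[
|B_\beta g-B^R_\beta g|\le CW^{p+p_0+1}/R\quad\text{on }E_R .
\]
Now use the identity $PBu-P^RB^Ru^R=(P-P^R)Bu+P^R(B-B^R)u+P^RB^R(u-u^R)$ in eq.~\eqref{eq:rec}. Induction on $|\beta|$ gives $C$ and $p$ such that, for all $\beta\le\alpha$, $\theta\in\Theta$ and $t\le T$,
\begin{equation}\label{eq:conv}
|u^R_\beta(t)|\le CW^p,\qquad |u_\beta(t)-u^R_\beta(t)|\le CW^p/R\quad\text{on }E_R .
\end{equation}
At each state, $u^R_\beta$ thus converges to $u_\beta$ uniformly in $(\theta,t)$. By the theorem on uniform limits of derivatives, $u_\beta$ is continuous and equals $\partial^\beta u_0$. Eq.~\eqref{eq:rec} with $R=\infty$ and $\beta=\alpha$ is eq.~\eqref{eq:formula}.

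\textbf{Step 3: the steady state.} Let Assumption~\ref{as:stable} hold. We claim that for each $\beta\le\alpha$ there are $p,C,\kappa>0$ with
\[
[u_\beta(t)]_{W^p}\le Ce^{-\kappa t}\qquad\text{for all }t\ge0\text{ and }\theta\in\Theta .
\]
For $\beta=0$ this is Lemma~\ref{lem:harris}. Since $B_{\beta'}$ annihilates constants, $\|B_{\beta'}g\|_{W^{p+p_0}}\le C[g]_{W^p}$. The induction step follows from eq.~\eqref{eq:rec} and Lemma~\ref{lem:harris}, because a convolution of decaying exponentials decays exponentially.

The claim implies $|u_\beta(t)-\pi_\theta(u_\beta(t))|\le CW^pe^{-\kappa t}$. By stationarity, $\pi_\theta(u_0(t))=\pi_\theta(f)$ and, for $\beta\ne0$,
\[
\pi_\theta(u_\beta(t))=\sum_{0\ne\beta'\le\beta}\binom\beta{\beta'}\int_0^t\pi_\theta\big(B_{\beta'}u_{\beta-\beta'}(s)\big)\,ds .
\]
Here $\pi_\theta(|B_{\beta'}u_{\beta-\beta'}(s)|)\le Ce^{-\kappa s}$. So each $u_\beta(t)$ converges exponentially fast as $t\to\infty$, uniformly in $\theta$. Taking uniform limits of derivatives once more identifies the limit as $\partial^\beta\pi_\theta(f)$ and proves eq.~\eqref{eq:steady}.
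\end{proof}

\subsection{Proof of Theorem~\ref{thm:gevrey}}

We make the parameter complex and let it act on one more level $\{W=r\}$ at a time. Each level contributes an exponentially small function that is holomorphic on a polydisc of polynomially small radius. Passing from such a decomposition to Gevrey bounds is classical. The work lies in finding the right radius.

Fix $\theta$ and a finite $R$, and write $\lambda_k=\lambda_k(\cdot,\theta)$. For $0<\delta\le1$, call a matrix $G$ on $E_R$ a \emph{$\delta$-perturbation} if
\[
Gg(y)=\sum_{k:\,y+\zeta_k\in E_R}\mu_k(y)\Delta_{\zeta_k}g(y),\qquad \mu_k(y)\in\mathbb C,\qquad |\mu_k-\lambda_k|\le\delta\sqrt{W(W+\lambda_k)} .
\]
Such a matrix annihilates constants, and $\A^R$ is itself a $\delta$-perturbation.

\begin{lemma}\label{lem:level}
Let Assumption~\ref{as:growth} hold, with propensities continuous in $\theta$, and let $f$ and each $\sup_\theta\lambda_k(\cdot,\theta)$ have polynomial growth. Fix $x\in E$ and $T<\infty$. There are $\delta,c,C>0$, independent of $\theta$, with the following property for all large $R$ and all $r\ge1$. If $G$ and $G'$ are $\delta$-perturbations whose rates agree outside $\{W=r\}$, then
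\[
|e^{tG}f(x)-e^{tG'}f(x)|\le Ce^{-cr}\qquad\text{for }0\le t\le T .
\]
Under Assumption~\ref{as:stable}, the constants can be chosen so that this holds for all $t\ge0$.
\end{lemma}

\begin{proof}
Put $V_a=e^{aW}$, and abbreviate $\|\cdot\|_{V_a}$ and $[\cdot]_{V_a}$ to $\|\cdot\|_a$ and $[\cdot]_a$.

\textbf{Step 1: a real majorant.} The rates of a $\delta$-perturbation satisfy
\begin{equation}\label{eq:mu}
|\mu_k-\lambda_k|\le\delta(W+\lambda_k),\qquad |\mu_k|-\operatorname{Re}\mu_k\le3\delta W .
\end{equation}
The first bound is immediate. For the second, if $\lambda_k\le W$ then $|\mu_k|-\operatorname{Re}\mu_k\le2|\mu_k-\lambda_k|\le2\sqrt2\,\delta W$. If $\lambda_k>W$, then
\[
2\lambda_k(|\mu_k|-\operatorname{Re}\mu_k)\le|\mu_k|^2+\lambda_k^2-2\lambda_k\operatorname{Re}\mu_k=|\mu_k-\lambda_k|^2\le2\delta^2W\lambda_k .
\]

Define $\bar Gg(y)=\sum_k\big(|\mu_k(y)|\,g(y+\zeta_k)-\operatorname{Re}\mu_k(y)\,g(y)\big)$, with the same range of $k$ as in $G$. Splitting $G$ into its jump part and its multiplication part, the Lie product formula gives $|e^{tG}g|\le e^{t\bar G}|g|$. The matrix $e^{t\bar G}$ is non-negative. Therefore, for positive functions $U(t)$,
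\begin{equation}\label{eq:compare}
\partial_tU\ge\bar GU\text{ on }[0,t]\quad\Longrightarrow\quad|e^{tG}g|\le\|g\|_{U(0)}\,U(t).
\end{equation}
By eq.~\eqref{eq:mu},
\begin{equation}\label{eq:GV}
\bar GV_a\le\Big(\sum_k|\mu_k|(e^{aw_k}-1)+3M\delta W\Big)V_a .
\end{equation}

Let $G,G'$ be any two $\delta$-perturbations and $0<a\le1/w$. Eq.~\eqref{eq:mu} and the polynomial growth of $\lambda_k$ give $|(G-G')g|\le C\delta W^pV_a[g]_a$. Hence
\begin{equation}\label{eq:diff}
\|(G-G')g\|_{2a}\le C_a\delta\,[g]_a ,
\end{equation}
and, if the rates agree outside $\{W=r\}$,
\begin{equation}\label{eq:diffr}
\|(G-G')g\|_{2a}\le C_ae^{-ar/2}[g]_a .
\end{equation}
We will insert these bounds in Duhamel's formula
\begin{equation}\label{eq:duhamel}
e^{tG}-e^{tG'}=\int_0^te^{sG}(G-G')e^{(t-s)G'}\,ds .
\end{equation}

\textbf{Step 2: a finite horizon.} Suppose that $3M\delta\le a\le1/w$. In eq.~\eqref{eq:GV}, discard the terms with $w_k\le0$. In the others, use $e^{aw_k}-1\le2aw$ and $|\mu_k|\le2\lambda_k+W$. This gives
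\[
\bar GV_a\le LaWV_a,\qquad L=1+2w(2C_\lambda+M).
\]
Put $\Gamma=e^{LT}$. Eq.~\eqref{eq:compare} with $U(t)=V_{a\exp(Lt)}$ yields
\begin{equation}\label{eq:finite}
\|e^{tG}g\|_{\Gamma a}\le\|g\|_a\qquad\text{for }t\le T\text{ and }3M\delta\le a\le1/(w\Gamma).
\end{equation}
Choose $a=1/(2w\Gamma^2)$ and $\delta=a/(3M)$. Read the integrand of eq.~\eqref{eq:duhamel} from right to left, using eq.~\eqref{eq:finite} with index $a$, eq.~\eqref{eq:diffr} with index $\Gamma a$, and eq.~\eqref{eq:finite} with index $2\Gamma a$. We obtain
\[
\|e^{tG}f-e^{tG'}f\|_{1/w}\le CTe^{-\Gamma ar/2}\|f\|_a ,
\]
which proves the first assertion.

\textbf{Step 3: stability improves the weight.} Let Assumption~\ref{as:stable} hold, and now set $a=\varepsilon/(12w)$. Take $\delta\le\varepsilon/3$ with $2Mw\delta+6M\delta/a\le c_*/4$. For $a'\in[a/2,4a]$ we have $e^{a'w_k}-1\le a'(w_k+\varepsilon|w_k|/3)$. Also, eq.~\eqref{eq:mu} gives
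\[
(1-\delta)\lambda_k-\delta W\le|\mu_k|\le(1+\delta)\lambda_k+\delta W .
\]
Use the upper bound when $w_k>0$ and the lower bound when $w_k<0$. By eqs.~\eqref{eq:GV} and~\eqref{eq:robust},
\begin{equation}\label{eq:super}
\frac{\bar GV_{a'}}{V_{a'}}\le a'\big((1+\varepsilon)\Lambda^+-(1-\varepsilon)\Lambda^-+2Mw\delta W\big)+3M\delta W\le a'\big(b_*-c_*W/4\big).
\end{equation}
Let $b=4ab_*$ and $t_1=(4/c_*)\log2$. Apply eq.~\eqref{eq:compare} first with $U(t)=e^{bt}V_{a'}$, and then with $U(t)=e^{bt}V_{a'\exp(-c_*t/4)}$ on $[0,t_1]$. Together with the semigroup property, this gives
\begin{align}
\|e^{tG}g\|_{a'}&\le e^{bt}\|g\|_{a'}&&\text{for }t\ge0,\ a'\in[a/2,4a],\label{eq:same}\\
\|e^{tG}g\|_{a'/2}&\le e^{bt}\|g\|_{a'}&&\text{for }t\ge t_1,\ a'\in[a,4a].\label{eq:gain}
\end{align}

\textbf{Step 4: contraction for complex rates.} Let $a'\in\{a,2a\}$. Eq.~\eqref{eq:super} with $G=\A^R$ shows that Lemma~\ref{lem:harris} applies to $V_{a'}$. So there is $t_0\ge2t_1$, independent of $\theta$, $\delta$ and large $R$, such that $[P^R_{t_0}g]_{a'}\le\frac14[g]_{a'}$.

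Consider eq.~\eqref{eq:duhamel} with $G'=\A^R$ and $t=t_0$. At least one of $s$ and $t_0-s$ is at least $t_1$. Apply eq.~\eqref{eq:gain} to the corresponding factor and eq.~\eqref{eq:same} to the other. The halving of the index cancels its doubling in eq.~\eqref{eq:diff}, and all indices stay in $[a/2,4a]$. Since both semigroups fix constants, we get
\[
\|e^{t_0G}g-P^R_{t_0}g\|_{a'}\le C\delta\,t_0e^{bt_0}[g]_{a'} .
\]
Decrease $\delta$ until the coefficient is at most $\frac14$. Then $[e^{t_0G}g]_{a'}\le\frac12[g]_{a'}$ for every $\delta$-perturbation $G$. Consequently, for some $\kappa>0$ and all $t\ge0$,
\begin{equation}\label{eq:contract}
[e^{tG}g]_{a'}\le Ce^{-\kappa t}[g]_{a'},\qquad\|e^{tG}g\|_{a'}\le C\|g\|_{a'} .
\end{equation}
The first bound follows by iteration and eq.~\eqref{eq:same}. The second follows by summing the increments, since $\|(e^{sG}-I)e^{tG}g\|_{a'}\le(1+e^{bt_0})[e^{tG}g]_{a'}$ for $s\le t_0$.

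Finally, let the rates of $G$ and $G'$ agree outside $\{W=r\}$. Eqs.~\eqref{eq:duhamel}, \eqref{eq:diffr} and~\eqref{eq:contract} give
\[
\|e^{tG}f-e^{tG'}f\|_{2a}\le Ce^{-ar/2}\|f\|_a\int_0^te^{-\kappa(t-s)}ds\le Ce^{-ar/2}\qquad\text{for all }t\ge0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gevrey}]
The case $\alpha=0$ follows from Lemmas~\ref{lem:moments} and~\ref{lem:harris}. Let $\alpha\ne0$, and take $\delta$ and $c$ from Lemma~\ref{lem:level}. Choose $\rho>0$ with $C_0\rho<1$ and $(1-C_0\rho)^{-d}-1\le\delta$. For $1\le r\le R$, let
\[
D_r=\{h\in\mathbb C^d:|h_i|\le\rho\,r^{1-\gamma_i}\text{ for all }i\},
\]
and let $G_r(h)$ be the matrix on $E_R$ with rates
\[
\mu_k(y)=\lambda_k(y,\theta)+\mathbf 1_{\{W(y)\le r\}}\sum_{\beta\ne0}\partial^\beta\lambda_k(y,\theta)\frac{h^\beta}{\beta!} .
\]
Put $G_0(h)=\A^R$. By eq.~\eqref{eq:G}, when $W(y)\le r$ and $h\in D_r$, the term of index $\beta$ has modulus at most $(C_0\rho)^{|\beta|}\sqrt{W(W+\lambda_k)}$. So $G_r$ is holomorphic near $D_r$ and is a $\delta$-perturbation on $D_r$. The same holds for $G_{r-1}$, because the polydiscs decrease with $r$. The rates of the two matrices agree outside $\{W=r\}$. With $\Phi_r(h)=e^{tG_r(h)}f(x)$, Lemma~\ref{lem:level} gives
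\[
|\Phi_r-\Phi_{r-1}|\le Ce^{-cr}\quad\text{on }D_r .
\]

The function $\Phi_0$ is constant. The derivatives of $G_R$ at $0$ are those of $\A^R$ at $\theta$, so $\partial_h^\alpha\Phi_R(0)=u^R_\alpha(t)(x)$. Cauchy's inequality on each $D_r$ now gives
\[
|u^R_\alpha(t)(x)|\le C\,\alpha!\,\rho^{-|\alpha|}\sum_{r\ge1}e^{-cr}\prod_{i=1}^dr^{(\gamma_i-1)\alpha_i} .
\]
Choose $\eta>0$ with $\eta\sum_i(\gamma_i-1)\le c/2$, and use $r^{\alpha_i}\le\alpha_i!\,\eta^{-\alpha_i}e^{\eta r}$. The right-hand side is then at most $C^{|\alpha|+1}\prod_i(\alpha_i!)^{\gamma_i}$. Let $R\to\infty$, using eq.~\eqref{eq:conv}. Under Assumption~\ref{as:stable} the constant does not depend on $t$, and Theorem~\ref{thm:formula}(ii) gives the case $t=\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

For each example we find a basis in which all terms contributing to a given derivative have the same sign. A single term then gives the lower bound. For square matrices $F$ and $H$, put
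\[
I_n(t)=\int_{0<t_1<\dots<t_n<t}e^{t_1F}He^{(t_2-t_1)F}H\cdots He^{(t-t_n)F}\,dt_1\cdots dt_n .
\]
This is the coefficient of $h^n$ in the Dyson expansion of $e^{t(F+hH)}$.

\begin{lemma}\label{lem:path}
Suppose that $H$ and the off-diagonal part of $F$ are non-negative. Then $I_n(t)\ge0$ and $I_n(t+t')\ge e^{t'F}I_n(t)$ entrywise. Consider a path of indices $i_0,\dots,i_\ell$ in which $n$ steps are weighted by entries of $H$ and the others by off-diagonal entries of $F$. If $\Pi$ is the product of the weights and $F(i_j,i_j)\ge-D$ for all $j$, then
\[
I_n(t)(i_0,i_\ell)\ge\Pi\,e^{-Dt}\,t^\ell/\ell! .
\]
\end{lemma}

\begin{proof}
The matrix $e^{sF}$ is non-negative, so $I_n(t)\ge0$. Restricting the integral for $I_n(t+t')$ to $t_1>t'$ gives the second inequality. For the last one, expand each factor $e^{sF}$ in its Dyson series around the diagonal part of $F$. All terms are non-negative. The term belonging to the given path is $\Pi$ times the integral, over a simplex of volume $t^\ell/\ell!$, of a function that is at least $e^{-Dt}$.
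\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(i)]
The generator of Example~\ref{ex:comp} has the form $\A_0+hB$. For $m\ge1$,
\[
\A_0(x)_m=-m(x)_m+m^2(x)_{m-1},\qquad -B(x)_m=m\,x\,(x-1)_{q-1}(x-1)_{m-1}.
\]
Recall that $(y)_i(y)_j=\sum_l\binom il\binom jl\,l!\,(y)_{i+j-l}$ and $x(x-1)_l=(x)_{l+1}$. Hence $-B(x)_m$ is a non-negative combination of falling factorials, with leading term $m(x)_{m+q-1}$.

Fix $n$ and put $m_*=1+n(q-1)$. Let $F$ and $H$ be the matrices of $\A_0$ and $-B$ in the basis of falling factorials, restricted to the indices $0,\dots,m_*$. Thus
\[
F(m,m)=-m,\qquad F(m-1,m)=m^2,\qquad H\ge0,\qquad H(m+q-1,m)=m .
\]
By Dynkin's formula and Lemma~\ref{lem:moments}, at $h=0$ the operator $P_t$ acts as $e^{tF}$ on polynomials of degree at most $m_*$. Iterating eq.~\eqref{eq:formula} $n$ times from $f=(x)_1$ involves only such polynomials. Evaluation at $x=0$ selects the coefficient of index $0$. The $n$-th derivative at $h=0$ is therefore $(-1)^nn!\,I_n(T)(0,1)$.

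Apply Lemma~\ref{lem:path} to the path that climbs from $0$ to $m_*$ by steps of $F$, and then descends to $1$ by $n$ steps of $H$, each of size $q-1$. Here $\ell=m_*+n$, $D=m_*$ and
\[
\Pi=(m_*!)^2\prod_{j=0}^{n-1}\big(1+j(q-1)\big)\ge(m_*!)^2\,n! .
\]
Since $(m_*+n)!\le2^{m_*+n}m_*!\,n!$ and $m_*!\ge(n!)^{q-1}$, we get
\[
I_n(T)(0,1)\ge m_*!\,(T/2)^{m_*+n}e^{-m_*T}\ge c^n(n!)^{q-1}.
\]
This proves the bound for finite $T$. As $e^{tF}(0,0)=1$, the lemma also gives $I_n(t)(0,1)\ge I_n(1)(0,1)$ for $t\ge1$. Theorem~\ref{thm:formula}(ii) then gives the case $T=\infty$.
\end{proof}

The next proof uses two known structures. One is the diagonalisation of the Moran model by Hahn polynomials, due to Karlin and McGregor~\cite{KM}. The other is the commutation of the inclusion process with particle addition and removal~\cite{GKRV}. We verify the identities that we need.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(ii)]
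We prove eq.~\eqref{eq:direction} for Example~\ref{ex:conv}. Put $z=x_1-x_2$. The law of the total $s$ does not depend on $h$, and $x_1=(s+z)/2$, so it suffices to treat the output $z$.

\textbf{Step 1: a basis on each level.} On the level $\{x_1+x_2=s\}$, the variable $z$ takes the values $-s,-s+2,\dots,s$. Let $\varphi_{s,0},\dots,\varphi_{s,s}$ be the monic polynomials in $z$ that are orthogonal for counting measure on these points, and set $\varphi_{s,-1}=\varphi_{s,s+1}=0$. They are rescaled discrete Chebyshev polynomials, and on the level they satisfy the classical recurrence~\cite[Section 1.5]{Gautschi}
\begin{equation}\label{eq:three}
z\varphi_{s,j}=\varphi_{s,j+1}+b_{s,j}\varphi_{s,j-1},\qquad b_{s,j}=\frac{j^2\big((s+1)^2-j^2\big)}{4j^2-1}.
\end{equation}
Define
\begin{align*}
Q_+g(x)&=x_2(1+x_1)\Delta_{(1,-1)}g(x),&K_+g(x)&=(1+x_1)g(x+e_1)+(1+x_2)g(x+e_2),\\
Q_-g(x)&=x_1(1+x_2)\Delta_{(-1,1)}g(x),&K_-g(x)&=x_1g(x-e_1)+x_2g(x-e_2),
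\end{align*}
and let $Q=Q_++Q_-$ and $B=Q_+-Q_-$. The generator is
\[
K_++2K_--(3s+2)+\chi(s)(Q+hB).
\]
For counting measure, $Q$ is symmetric on each level, and $K_+$ and $K_-$ are adjoint to each other. Substitute $x_1=(s+z)/2$ and $x_2=(s-z)/2$. On level $s$, each of $Qz^j$, $K_+z^j$ and $K_-z^j$ is then a polynomial in $z$ of degree at most $j$. Their coefficients of $z^j$ are $-j(j+1)$, $s+2+j$ and $s-j$, respectively. By the adjoint relations, each operator maps an orthogonal polynomial of degree $j$ to a polynomial orthogonal to all lower degrees. Hence, on level $s$,
\begin{align*}
Q\varphi_{s,j}&=-j(j+1)\varphi_{s,j}&&(0\le j\le s),\\
K_+\varphi_{s+1,j}&=(s+2+j)\varphi_{s,j}&&(0\le j\le s+1),\\
K_-\varphi_{s-1,j}&=(s-j)\varphi_{s,j}&&(0\le j\le s-1).
\end{align*}
Direct calculation gives $Q(zg)-zQg=2Bg-2zg$. Combining this with eq.~\eqref{eq:three}, we find
\[
B\varphi_{s,j}=-j\,\varphi_{s,j+1}+(j+1)\,b_{s,j}\,\varphi_{s,j-1}.
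\]

\textbf{Step 2: all terms have the same sign.} Fix an odd $n\ge3$ and a finite $R\ge n+2$. Extend each $\varphi_{s,j}$ by zero outside its level. In this basis, indexed by $0\le j\le s\le R-1$, the truncated generator has matrix $F+h\tilde H$. The entries that can be non-zero are
\begin{align*}
F\big((s,j),(s+1,j)\big)&=s+2+j,&\tilde H\big((s,j),(s,j+1)\big)&=\chi(s)(j+2)\,b_{s,j+1},\\
F\big((s,j),(s-1,j)\big)&=2(s-j),&\tilde H\big((s,j),(s,j-1)\big)&=-\chi(s)(j-1),\\
F\big((s,j),(s,j)\big)&=-(3s+2)-j(j+1)\chi(s).
\end{align*}
On the top level $s=R-1$ births are suppressed, so there $3s+2$ is replaced by $2s$.

The output is $z=\sum_{s\ge1}\varphi_{s,1}$, and evaluation at $x=0$ selects the coefficient of index $(0,0)$. The matrix $F$ does not change $j$. A path from $j=0$ to $j=1$ with $n$ steps of $\tilde H$ therefore has exactly $(n-1)/2$ downward steps in $j$, and only these steps carry a minus sign. Let $H=|\tilde H|$ entrywise. Then
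\begin{equation}\label{eq:sign}
\frac{d^n}{dh^n}\big(P^R_tz\big)(0)\Big|_{h=0}=(-1)^{(n-1)/2}\,n!\sum_{s\ge1}I_n(t)\big((0,0),(s,1)\big),
\end{equation}
and every term of the sum is non-negative.

\textbf{Step 3: one path.} Let $J=\lceil n^{(3-q)/2}/4\rceil$, so that $2\le J+1\le(n+1)/2$. Go from $(0,0)$ to $(n,0)$ by $n$ steps of $F$. Their weights have product $(n+1)!$. Then stay on level $n$ and make $n$ steps of $H$:
\begin{itemize}
\item $J$ steps up from $j=0$ to $j=J$;
\item $n+1-2J$ steps, an even number, alternating between $J$ and $J+1$;
\item $J-1$ steps down from $j=J$ to $j=1$.
\end{itemize}
For $1\le j\le J+1$ we have $b_{n,j}\ge\frac3{16}(n+1)^2\ge(n/3)^2$. There are $(n+1)/2$ upward steps, so the factors $b_{n,j}$ contribute at least $(n/3)^n$. The factors $j+2$ and $j-1$ contribute at least
\[
(J+1)!\,(J-1)!\,J^{n+1-2J}\ge(J/e)^{2J}J^{n+1-2J}\ge e^{-(n+1)}J^n .
\]
The diagonal entries of $F$ along the path are at least $-(3n+2)-(J+1)(J+2)\chi(n)\ge-Cn$. This is where the choice of $J$ is used. We also have $(2n)!\le n!\,(2n)^n$ and $J\chi(n)\ge n^{(q-1)/2}/4$. Lemma~\ref{lem:path} with $\ell=2n$ now gives, for $0<t<\infty$,
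\begin{equation}\label{eq:lower}
I_n(t)\big((0,0),(n,1)\big)\ge(n+1)!\;e^{-(n+1)}\Big(\frac{nJ\chi(n)}3\Big)^n\frac{e^{-Cnt}\,t^{2n}}{(2n)!}\ge c(t)^n\,(n!)^{(q-1)/2},
\end{equation}
where $c(t)>0$ does not depend on $n$ or $R$. Insert this in eq.~\eqref{eq:sign} and let $R\to\infty$, using eq.~\eqref{eq:conv}. This proves eq.~\eqref{eq:direction} for finite $T$.

\textbf{Step 4: the steady state.} Since $\varphi_{0,0}$ is the indicator of the state $0$, the entry $e^{tF}((0,0),(0,0))$ is the return probability $P^R_t(0,0)$ at $h=0$. For $t\ge1$, Lemma~\ref{lem:path} and eq.~\eqref{eq:lower} bound the modulus of eq.~\eqref{eq:sign} from below by
\[
P^R_{t-1}(0,0)\,c(1)^n\,(n!)^{(q+1)/2}.
\]
Let $R\to\infty$ and then $t\to\infty$, using Theorem~\ref{thm:formula}(ii). The first factor tends to $\pi_\theta(0)$, which is positive because $0$ is reachable from every state.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:approx}}

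Write $\Theta=\prod_k[l_k,l_k']$ and $\gamma=(q+1)/2$. Reparametrise the network by
\[
\theta_k=l_k+(l_k'-l_k)\cos^2(\vartheta_k/2),\qquad\vartheta\in[-\pi,\pi]^M .
\]
Then $|d\theta_k/d\vartheta_k|\le C\sqrt{\theta_k}$, and all higher derivatives of $\theta_k$ are bounded by one constant. Since $m_k\le W^q$,
\[
|\partial_{\vartheta_k}\lambda_k|\le CW^{\gamma-1}\sqrt{W\lambda_k},\qquad|\partial^j_{\vartheta_k}\lambda_k|\le CW^q\le CW^{j(\gamma-1)}W\quad(j\ge2).
\]
So Assumption~\ref{as:gevrey} holds at every $\vartheta$, with all exponents equal to $\gamma$ and a single constant $C_0$.

As a function of $\vartheta$, the expected output is smooth, $2\pi$-periodic and even in each variable. By Theorem~\ref{thm:gevrey} and $n$ integrations by parts, its Fourier coefficient of index $j\in\mathbb Z^M\setminus\{0\}$ has modulus at most $C^{n+1}(n!)^\gamma\|j\|_\infty^{-n}$. Optimising over $n$ gives the bound $C\exp(-c\|j\|_\infty^{1/\gamma})$. Truncate the cosine series at $\|j\|_\infty\le m$. Since $\cos(j_k\vartheta_k)$ is a polynomial of degree $|j_k|$ in $\theta_k$, this yields the required $p_m$.

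For the last assertion, suppose that the error in Example~\ref{ex:conv} were $O(e^{-cm^\eta})$ with $1/\gamma<\eta\le1$. Restrict to a segment $\{\theta+h\xi:|h|\le h_0\}$ in $\Theta$. There $p_{m+1}-p_m$ has degree at most $M(m+1)$ in $h$ and size $O(e^{-cm^\eta})$. We use the classical Markov inequalities~\cite{Timan}: a polynomial $p$ of degree at most $D$ with $|p|\le1$ on $[-1,1]$ satisfies $|p'|\le D^2$ on that interval, and $|p^{(n)}(0)|\le D^n$. The first inequality allows the telescoping series to be differentiated term by term any number of times. The second gives
\[
\Big|\frac{d^n}{dh^n}\Psi_{\theta+h\xi}(0,f,T)\Big|_{h=0}\le C^{n+1}\sum_{m\ge0}(m+1)^ne^{-cm^\eta}\le C^{n+1}(n!)^{1/\eta}.
\]
Since $1/\eta<\gamma$, this contradicts eq.~\eqref{eq:direction}.\qed

\end{document}
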